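\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1.25in,left=0.9in,right=0.9in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\VR}{V^{\textup{R}}}
\newcommand{\RB}{\textup{RB}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Routing to parallel finite-buffer queues: the restless bandit index policy earns a tight $15/19$ of its throughput bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the routing of Poisson arrivals to parallel finite-buffer queues with exponential servers, where buffer sizes, server-pool sizes and service rates are arbitrary. For this model, Ni\~no-Mora (2012) proposed a second-order restless bandit (RB) index policy and a relaxation bound on throughput, and compared them numerically. We determine their worst-case gap exactly, for every value of the bound, assuming that ties are broken by a fixed ordering of the queues. In particular, the RB policy always earns at least $15/19$ of the bound, and on some instances no routing policy earns more. Hence neither the policy's throughput nor the bound can be improved by a factor above $19/15$. Every policy with nondecreasing indices and such a tie-breaking rule is shown to earn more than $3/4$ of the bound. An example with an unfavorable ordering shows that the policy improvement and shortest queue rules can earn less than $0.781$ of the optimal throughput, so their worst case is strictly worse than that of the RB policy. The proofs add buffer places one at a time, in index order, and follow the single job by which two consecutive systems differ.
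\end{abstract}

\section{Introduction}
\label{s:intro}
This paper concerns a Poisson stream of jobs with rate $\lambda$ that must be routed to $K$ parallel queues. Queue $k$ has $m_k$ exponential servers of rate $\mu_k$ and room for $n_k$ jobs in all. A job is lost when it finds every queue full, and the aim is to maximize the throughput, or equivalently to minimize the loss rate. The state space grows exponentially with $K$, which leads one to use \emph{index policies}. These score each queue by a function of its own length and choose the nonfull queue with the lowest score.

\citet{nm12} treated this model as a \emph{restless bandit} (RB) problem. The relaxation of \citet{whit88} gave a closed-form upper bound $\VR$ on the optimal throughput $V^*$. The Whittle index turned out to be constant, so a second-order index was introduced to break the ties. The resulting RB policy was nearly optimal in experiments with three queues, where it outperformed the \emph{shortest queue} (SQ), \emph{shortest expected delay} (SED), \emph{never queue} (NQ) and one-step \emph{policy improvement} (PI) rules. That paper closes by asking for a theoretical account of the policy's performance.

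The throughput $V^{\RB}$ of the policy satisfies $V^{\RB}\leqslant V^*\leqslant \VR$. The width of this interval therefore limits what can be gained from any better policy, and also from any better bound. We find its worst case exactly.

\subsection{Prior Work on Throughput Guarantees}
Optimal policies are known in special cases. Without waiting room, it is optimal to use the fastest idle server \citep{dlr80}, and \citet{sy87} compare other orders of entry. SQ routing is optimal for single-server queues with equal rates \citep{hk90}. For the general model, the PI index is due to \citet{krish88}, and the RB index builds on the admission control index of \citet{nm02}. We know of no constant-factor analysis of either routing policy.

Constant-factor guarantees are available in neighboring models, which have features absent here, such as unequal rewards or customer choice. For reusable resources, the factor $1/2$ is attained by admission rules based on linear programming \citep{lr10} and by myopic rules \citep{gong22}. In a finite-horizon model of parallel queues with balking, \citet{abl26} prove the factor $1/2$ for a greedy index policy. They prove $1-1/e$ for a policy guided by a relaxation that, like Whittle's, treats the queues separately. The factor $1-1/e$ is what results from treating the queues as independent (see the remark after Proposition \ref{pro:add}). For stationary matching, \citet{aaps24} go beyond it by exploiting dependence.

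The constant $15/19$, with three servers as the extreme case, appears in \citet{bes22} as a guarantee for static pricing in an Erlang loss system. That model has identical servers, no waiting room and no routing decision. Our extremal instances are also small Erlang systems. The work here lies in showing that no combination of unequal rates, server pools and waiting rooms is worse under the RB policy.

\subsection{Goals and Contributions}
The goal of this paper is to determine how far apart the RB policy and the RB bound can be. Throughout, ties between indices go to the lowest-numbered queue, the numbering being arbitrary. The contributions are as follows.
\begin{enumerate}
\item \emph{The exact worst case.} Theorem \ref{the:main} shows that in every instance
\begin{equation}
\label{eq:intro}
\frac{V^{\RB}}{\lambda}\geqslant \min\left\{\frac{4\sigma}{4+\sigma^2},\ \frac{3\sigma(9+\sigma^2)}{27+9\sigma^2+2\sigma^3}\right\},\qquad \sigma\triangleq\frac{\VR}{\lambda},
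\end{equation}
and that for each $\sigma\in(0,1]$ there is an instance in which no policy exceeds the right-hand side. In particular, the minima of $V^{\RB}/\VR$ and of $V^*/\VR$ both equal $15/19\approx0.789$. The same results hold for the NQ policy.
\item \emph{A guarantee for all nondecreasing indices.} Theorem \ref{the:all} shows that every policy with nondecreasing indices earns more than $\frac34\VR$. This covers the SQ, SED and PI rules.
\item \emph{A separation.} Proposition \ref{pro:example} gives unfavorably numbered instances in which the PI and SQ rules lose more than $21.9\%$ of the jobs, while the RB policy loses an arbitrarily small fraction. The worst-case ratios of those two rules to $V^*$ thus lie in $[0.75,0.781]$, below $15/19$.
\end{enumerate}
Tightness in (\ref{eq:intro}) is relative to $\VR$. The inequality $V^{\RB}\geqslant\frac{15}{19}V^*$ follows, but we do not claim that it is tight.

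\subsection{Organization of the Paper}
Section \ref{s:mod} defines the model, the bound and the policies. Section \ref{s:mono} develops the main tool and applies it to all nondecreasing indices. Section \ref{s:rb} proves (\ref{eq:intro}). Section \ref{s:pi} gives the example for the PI and SQ rules, and Section \ref{s:concl} concludes.

\section{Model Description}
\label{s:mod}
An \emph{instance} consists of a rate $\lambda>0$ and a numbered list of triples $(m_k,n_k,\mu_k)$, $k=1,\ldots,K$, with $1\leqslant m_k\leqslant n_k<\infty$ and $\mu_k>0$. When queue $k$ holds $x$ jobs, it completes jobs at rate
\[
c_k(x)\triangleq\min(x,m_k)\,\mu_k .
\]
A routing policy is nonanticipative and must send each arrival, irrevocably, to a nonfull queue if there is one. We write $V^\pi$ for the long-run throughput of policy $\pi$ and $J^\pi=\lambda-V^\pi$ for its loss rate. The optimal values are $V^*$ and $J^*$.

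Suppose that queue $k$ stands alone, receives the \emph{whole} arrival stream, and has its capacity set to $x$. Let $B_k(x)$ be its blocking probability and $L_k(x)$ its mean number of jobs, with $B_k(0)=1$ and $L_k(0)=0$. Put $v_k(x)\triangleq1-B_k(x)$. The bound in \citet[Sec.\ 3.2]{nm12} is
\begin{equation}
\label{eq:vr}
V^*\leqslant \VR=\lambda\min\Big\{1,\ \sum_{k}v_k(n_k)\Big\}.
\end{equation}

A \emph{monotone index policy} is given by nondecreasing functions $\theta_k$ on $\{0,\ldots,n_k-1\}$, which may depend on all the parameters of the instance. In state $(x_1,\ldots,x_K)$ it chooses the nonfull queue with the least $\theta_k(x_k)$, and the lowest-numbered such queue in case of a tie. The RB policy uses the index \citep[Sec.\ 3.5]{nm12}
\begin{equation}
\label{eq:rbindex}
\theta_k^{\RB}(x)=\frac{L_k(x+1)-L_k(x)}{\lambda\,[B_k(x)-B_k(x+1)]},
\end{equation}
which is nondecreasing by Lemma \ref{lma:single}(d) below.

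The other four indices in that paper are clearly nondecreasing. The SQ index is $x$, and the SED index is $(x+1)/c_k(x+1)$. The NQ index, which extends a rule of \citet{sw89}, is $1/\mu_k$ for $x<m_k$ and $\max_l(1/\mu_l)+(x+1-m_k)/(m_k\mu_k)$ otherwise. The PI index is $B_k(n_k)/B_k(x)$, with both probabilities evaluated at the arrival rate that the optimal Bernoulli splitting gives to queue $k$.

A change of time unit affects none of these policies. \emph{All lemmas, propositions and proofs below take $\lambda=1$}, so that loss rates are loss probabilities.

\section{Monotone Index Policies}
\label{s:mono}
This section builds the system one buffer place at a time and bounds the factor by which each place reduces the loss probability.

\subsection{A Queue in Isolation}
Define $\gamma_k(x)\triangleq B_k(x-1)/B_k(x)-1$ for $x\geqslant1$, and $\gamma_k(0)\triangleq0$. We drop the label $k$ in the next result.

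\begin{lemma}
\label{lma:single}
Let $x\geqslant1$ and $u=v(x-1)$.
\begin{itemize}
\item[\textup{(a)}] We have $c(x)=u+\gamma(x)=v(x)[1+\gamma(x)]$ and
\begin{equation}
\label{eq:gamma}
\gamma(x)=c(x)-\frac{c(x-1)}{1+\gamma(x-1)}>0.
\end{equation}
\item[\textup{(b)}] If $x\leqslant m$, then $v(x)-u\leqslant\mu/(1+\mu)$.
\item[\textup{(c)}] If $x>m$, then $c(x)\leqslant u/(1-u)$ and $v(x)-u\leqslant u^2$.
\item[\textup{(d)}] The index $\theta^{\RB}$ is nondecreasing, $\theta^{\RB}(x-1)=1/\mu$ if $x\leqslant m$, and in all cases
\[
1/\theta^{\RB}(x-1)\leqslant\min\{\gamma(x),\,c(x)/x\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The balance equations give $1/B(x)=1+c(x)/B(x-1)$. This yields both expressions for $c(x)$, and together they yield the identity in (\ref{eq:gamma}). Positivity follows by induction, since $c$ is nondecreasing.

(b) Let arrivals try $x$ servers in a fixed order. The last server has throughput $d=v(x)-u$ and is busy with probability $d/\mu$. It accepts jobs only when idle, so $d\leqslant1-d/\mu$.

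(c) Here $c(x)=c(x-1)\leqslant1/B(x-1)-1=u/(1-u)$. Hence
\[
v(x)-u=B(x)\gamma(x)\leqslant(1-u)(c(x)-u)\leqslant u^2 .
\]

(d) Conditioning on whether the queue is full gives $L(x)=xB(x)+v(x)L(x-1)$. Substitution in (\ref{eq:rbindex}) gives
\[
\theta^{\RB}(x-1)=\frac{x-L(x-1)}{\gamma(x)}=\frac{\Ex[x-X]}{\Ex[c(x)-c(X)]},
\]
where $X$ is the stationary queue length under capacity $x-1$. For $x\leqslant m$ the ratio is $1/\mu$. The numerator is at least $1$, and concavity gives $c(X)\geqslant Xc(x)/x$. These facts prove the two upper bounds. Finally, for $x\geqslant m$ we have $\gamma(x+1)=v(x)\gamma(x)$ and $x+1-L(x)=1+v(x)[x-L(x-1)]$. Therefore $\theta^{\RB}(x)=\theta^{\RB}(x-1)+1/\gamma(x+1)$.
\end{proof}

\subsection{Slots and Refill Times}
Call the pair $(k,x)$, for $1\leqslant x\leqslant n_k$, a \emph{slot}. It is a \emph{server slot} if $x\leqslant m_k$ and a \emph{waiting slot} otherwise. It is \emph{free} when queue $k$ holds fewer than $x$ jobs. Fix a monotone index policy, and let $\prec$ order the slots lexicographically by $(\theta_k(x-1),k,x)$. Then $(k,x)\prec(k,x+1)$, and each arrival takes the first free slot.

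For an integer vector $\bb$ with $0\leqslant b_k\leqslant n_k$, the \emph{$\bb$-system} keeps only the slots $(k,x)$ with $x\leqslant b_k$, in the same order. Let $\be_l$ be the $l$th unit vector, and let $T_l$ be the time this system takes to go from state $\bb-\be_l$ to its full state $\bb$. Let $\xi_s$ be an independent exponential variable of rate $s>0$. Define
\[
F_{\bb}(s)\triangleq1+\sum_{l\colon b_l\geqslant1}c_l(b_l)\,\Ex[\min(T_l,\xi_s)] .
\]
The function $F_{\bb}(s)$ is nonincreasing in $s$, whereas
\begin{equation}
\label{eq:sF}
sF_{\bb}(s)=s+\sum_{l\colon b_l\geqslant1}c_l(b_l)\,\Prob\{\xi_s<T_l\}
\end{equation}
is increasing. Since $T_l$ is at least the time to the next arrival, and $c_l(b_l)\geqslant v_l(b_l)$,
\begin{equation}
\label{eq:F1}
F_{\bb}(s)\geqslant1+\frac{1}{1+s}\sum_lv_l(b_l).
\end{equation}

\subsection{The Effect of Adding a Slot}
Let $P_j$ be the loss probability of the system formed by the first $j$ slots, with $P_0=1$. In the step from $j$ to $j+1$ we use the following notation. The first $j$ slots form the $\bb$-system, slot number $j+1$ is $(k,x)$, so that $b_k=x-1$, and $\bb'$ is $\bb$ with its $k$th entry set to zero.

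The proof of the next result follows the discrepancy between two coupled systems, a device known as a second-class particle \citep{lig99}. Part (b) is a form of the classical overflow argument of \citet{palm43}. Part (a) must deal with a discrepancy that moves between queues.

\begin{proposition}
\label{pro:add}
Under a monotone index policy:
\begin{itemize}
\item[\textup{(a)}] $P_j/P_{j+1}\geqslant1+\gamma_k(x)\,F_{\bb'}\big(c_k(x)\big)$;
\item[\textup{(b)}] if $x\leqslant m_k$ and the slots $(k,1),\ldots,(k,x)$ are consecutive in $\prec$, then $P_j/P_{j+1}=1+\mu_kF_{\bb}(\mu_k)$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{The coupling.} Let $\bX$ and $\bX^+$ be the systems with $j$ and $j+1$ slots. Start both full, and feed them the same arrivals. In queue $l$, let completions occur in both systems at rate $c_l(X_l)$, and in $\bX^+$ alone at rate $c_l(X_l^+)-c_l(X_l)$. At all times, either $\bX^+=\bX$ or $\bX^+=\bX+\be_l$ for some $l$. In the latter case, place a \emph{mark} on slot $(l,X_l^+)$. A mark on $(l,y)$ behaves as follows.
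\begin{itemize}
\item It disappears at rate $c_l(y)-c_l(y-1)$, and drops to $(l,y-1)$ at rate $c_l(y-1)$.
\item If an arrival takes the marked slot in $\bX$, the mark moves to the slot that this arrival takes in $\bX^+$, which is a later one.
\item Any other arrival takes the same slot in both systems, or is lost in both, and the mark stays. Completions in other queues also leave it in place.
\end{itemize}
Once the mark disappears, the systems agree until $\bX$ next loses a job.

After every loss in $\bX$, the pair is in the state $o=(\bb,\bb+\be_k)$, with the mark on $(k,x)$. The system $\bX^+$ loses a job only when $\bX$ does, and then only if the mark has survived since the previous loss in $\bX$. In state $o$, losses occur at rate $1$. Every other transition starts an excursion, which contains no loss and ends when the pair returns to $o$ or the mark disappears. Call the excursion \emph{fatal} in the second case. Let $g$ be the rate at which fatal excursions start from $o$. The mark survives to the next loss with probability $1/(1+g)$, so the renewal-reward theorem gives
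\begin{equation}
\label{eq:g}
P_j/P_{j+1}=1+g .
\end{equation}

\emph{Part \textup{(b)}.} The last $x$ slots of $\bX^+$ are server slots of queue $k$. The mark therefore stays among them and disappears at the constant rate $\mu_k$, independently of $\bX$. By (\ref{eq:sF}), $g=\mu_kF_{\bb}(\mu_k)$.

\emph{A bound on the mark's progress.} For $(l,y)\prec(k,x)$, consider the probability that a mark now on $(l,y)$ reaches a later slot before disappearing. Let $\phi_l(y)$ be its maximum over the states of the pair. We claim that
\begin{equation}
\label{eq:phi}
\phi_l(y)\leqslant\frac{1}{1+\gamma_l(y)} .
\end{equation}

First, a mark that drops from $(l,y)$ cannot pass that slot without visiting it again. Indeed, $(l,y)$ is then free in $\bX^+$. While it stays free, arrivals to $\bX^+$ take earlier slots, so the mark stays on earlier slots. When an arrival does take $(l,y)$ in $\bX^+$, it takes an earlier slot in $\bX$, because the marked slot is free there. The two systems then act differently, so the mark moves to $(l,y)$.

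Thus, after a drop, the mark passes $(l,y)$ with probability at most $\phi_l(y-1)\phi_l(y)$. Take a state attaining $\phi_l(y)$, and let $a\in\{0,1\}$ be the rate at which the mark moves to a later slot in that state. After a transition that leaves the mark in place, the probability is still at most $\phi_l(y)$. Conditioning on the first transition gives
\[
\phi_l(y)\,\big[a+c_l(y)-c_l(y-1)\phi_l(y-1)\big]\leqslant a ,
\]
where the last term in the bracket is absent if $y=1$. By induction on $y$ and (\ref{eq:gamma}), the bracket is at least $a+\gamma_l(y)$. This proves (\ref{eq:phi}).

\emph{Part \textup{(a)}.} Put $c=c_k(x)$. While the mark is on $(k,x)$, queue $k$ is full in both systems, and the other queues evolve as the $\bb'$-system. The mark leaves $(k,x)$ after an independent exponential time of rate $c$. Whatever the state of the other queues at that time, (\ref{eq:phi}) and (\ref{eq:gamma}) show that it disappears without returning with probability at least
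\[
1-\frac{c_k(x-1)}{c}\cdot\frac{1}{1+\gamma_k(x-1)}=\frac{\gamma_k(x)}{c}.
\]
The mark leaves $(k,x)$ during an excursion if the excursion starts in queue $k$. It also does so if the excursion starts in a queue $l\neq k$ and the exponential time expires before the $\bb'$-system refills. By (\ref{eq:sF}), such excursions start at total rate $cF_{\bb'}(c)$. Hence $g\geqslant\gamma_k(x)F_{\bb'}(c)$.
\end{proof}

Note that using only $F_{\bb'}\geqslant1$ in part (a) bounds the final loss probability by $\prod_kB_k(n_k)$, which gives the factor $1-1/e$. Everything beyond that factor comes from the refill times.

\subsection{A Guarantee of Three Quarters}
Let $\sigma_j\triangleq\min\{1,\sum_lv_l(b_l)\}$ be the bound (\ref{eq:vr}) for the first $j$ slots. It increases from $\sigma_0=0$ to $\VR$. When $\sigma_j<1$, we add the notation
\begin{equation}
\label{eq:notation}
u\triangleq v_k(x-1),\qquad\beta\triangleq1-u,\qquad\tau\triangleq\sigma_j-u=\sum_{l\neq k}v_l(b_l),\qquad\delta\triangleq\sigma_{j+1}-\sigma_j .
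\end{equation}
From the definitions,
\begin{equation}
\label{eq:facts}
0\leqslant\tau\leqslant\beta,\qquad0<\delta\leqslant v_k(x)-u<\beta,\qquad\gamma_k(x)\geqslant\hat\gamma\triangleq\frac{\delta}{\beta-\delta},\qquad\ln(1+\hat\gamma)=\int_u^{u+\delta}\frac{dt}{1-t}.
\end{equation}

\begin{theorem}
\label{the:all}
For every instance and every monotone index policy $\pi$, with $\sigma=\VR/\lambda$,
\[
V^\pi\geqslant\lambda\Big[1-\exp\Big(-\sigma-\frac{\sigma^2}{2}+\frac{\sigma^3}{9}\Big)\Big]\geqslant\big(1-e^{-25/18}\big)\VR>\frac34\,\VR .
\]
\end{theorem}
\begin{proof}
Let $H(t)=t+t^2/2-t^3/9$. The first inequality follows by summation once we show that
\[
\Delta\triangleq\ln(P_j/P_{j+1})-[H(\sigma_{j+1})-H(\sigma_j)]\geqslant0 .
\]
If $\sigma_j=1$, this holds because $P_{j+1}\leqslant P_j$. Otherwise, Proposition \ref{pro:add}(a), (\ref{eq:F1}) and Lemma \ref{lma:single}(a) give $P_j/P_{j+1}\geqslant1+\gamma+\gamma\tau/(1+u+\gamma)$, where $\gamma=\gamma_k(x)$. This expression increases with $\gamma$, so we may replace $\gamma$ by $\hat\gamma$. Since $\beta(1+u+\hat\gamma)\leqslant1+\hat\gamma$ and $\beta\hat\gamma/(1+\hat\gamma)=\delta$, we obtain
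\[
P_j/P_{j+1}\geqslant1+\hat\gamma+\delta\tau=(1+\hat\gamma)(1+z),\qquad z=\delta\tau(1-\delta/\beta).
\]
The inequalities $1/(1-t)\geqslant1+t+t^2$ and $\ln(1+z)\geqslant z-z^2/2$ now give
\[
\Delta\geqslant\int_u^{u+\delta}\Big[t^2+\frac{(t+\tau)^2}{3}\Big]dt-(\delta\tau-z)-\frac{z^2}{2}.
\]
The integral is at least $\delta^2u+\delta^3/3+\delta(\tau^2+\tau\delta+\delta^2/3)/3$. Further,
\[
\delta\tau-z=\delta^2\tau/\beta\leqslant\delta^2(\tau+u),\qquad z^2\leqslant\delta^2(1-\delta)^2\tau^2\leqslant\tfrac{4}{27}\delta\tau^2 .
\]
Therefore
\[
\Delta\geqslant\delta\Big[\frac49\delta^2-\frac23\delta\tau+\frac{7}{27}\tau^2\Big]=\delta\Big[\Big(\frac{2\delta}{3}-\frac\tau2\Big)^2+\frac{\tau^2}{108}\Big]\geqslant0 .
\]
On $[0,1]$ we have $H''\leqslant1\leqslant(H')^2$, so $1-e^{-H}$ is concave there. The remaining inequalities follow, since $H(0)=0$ and $H(1)=25/18>\ln4$.
\end{proof}

\section{The RB Index Policy}
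\label{s:rb}
For the RB policy the estimates above can be sharpened until they are exact. We first describe the extremal instances, which fix the gain required of each slot.

\subsection{The Extremal Instances}
\label{s:extremal}
Consider $K\in\{2,3\}$ identical queues with $m_k=n_k=1$ and $\mu_k=\sigma/(K-\sigma)$, where $0<\sigma\leqslant1$. Each has $v_k(1)=\sigma/K$, so $\VR=\sigma$. Under every routing policy, the total number of jobs is that of an M/M/$K$/$K$ queue. Erlang's formula gives the throughput $\psi_K(\sigma)$, where
\[
\psi_2(\sigma)\triangleq\frac{4\sigma}{4+\sigma^2},\qquad\psi_3(\sigma)\triangleq\frac{3\sigma(9+\sigma^2)}{27+9\sigma^2+2\sigma^3}.
\]
On $[0,1]$, define
\[
\psi\triangleq\min(\psi_2,\psi_3),\qquad\Psi\triangleq-\ln(1-\psi),\qquad h(t)\triangleq1+t+\tfrac17\min(2t^2,t).
\]
For $\sigma>0$, cross-multiplication shows that $\psi_2(\sigma)\leqslant\psi_3(\sigma)$ iff $3\sigma^2-8\sigma+3\geqslant0$. Thus $\psi=\psi_2$ up to $\sigma^\circ\triangleq(4-\sqrt7)/3\in(0.45,0.5)$, and $\psi=\psi_3$ afterwards.

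\begin{lemma}
\label{lma:slope}
$\Psi'(t)\leqslant h(t)$ for $t\in[0,1]\setminus\{\sigma^\circ\}$.
\end{lemma}
\begin{proof}
For $t<\sigma^\circ$,
\[
\Psi'(t)=\frac{(1+t/2)^2}{1-t^4/16}=1+t+t^2\Big[\frac14+\frac{t^2(1+t/2)^2}{16-t^4}\Big].
\]
As $t<1/2$, the bracket is less than $1/4+1/28=2/7$.

For $t>\sigma^\circ$, put $p=t/3$ and $D=1+3p^2+2p^3$. Then $1-\psi(t)=(1-p)^3/D$, and
\[
\Psi'(t)=\frac{1}{1-p}+\frac{2p(1+p)}{D}=1+t+p^2\Big[\frac1{1-p}+\frac{2-6p-4p^2}{D}\Big].
\]
If $t\leqslant1/2$, then $0.15\leqslant p\leqslant1/6$, and the bracket is at most $1.2+1.1<18/7$, as required. If $t\geqslant1/2$, we need $\Psi'(t)\leqslant1+24p/7$. Clearing denominators turns this into
\[
3(1-4p)^2+p^2(17-38p-48p^2)\geqslant0 .
\]
For $p\leqslant3/10$ both terms are nonnegative. For $3/10\leqslant p\leqslant1/3$, the first is at least $3/25$ and the second is at least $-1/9$.
\end{proof}

\subsection{Regular Policies and a Sharper Refill Bound}
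The proof uses only two properties of the RB order. Call a monotone index policy \emph{regular} if:
\begin{itemize}
\item[(R1)] the server slots of each queue are consecutive in $\prec$;
\item[(R2)] there are weights $\omega(k,x)$, nonincreasing along $\prec$, such that $\omega(k,x)=\mu_k$ on server slots and
\[
0\leqslant\omega(k,x)\leqslant\min\{\gamma_k(x),\,c_k(x)/x\}\quad\text{on all slots.}
\]
\end{itemize}
By Lemma \ref{lma:single}(d) and the tie-breaking rule, the RB policy is regular, with $\omega(k,x)=1/\theta_k^{\RB}(x-1)$. So is the NQ policy, with weight zero on the waiting slots.

The bound (\ref{eq:F1}) ignores the chance that a second slot becomes free before the first is refilled. To take this into account, define for $y\geqslant0$
\[
G_s(y)\triangleq\frac{1+s+y}{(1+s)^2+sy}.
\]
Differentiation gives
\begin{equation}
\label{eq:Gprime}
0<\frac{d}{dy}\ln G_s(y)=\frac{1+s}{(1+s+y)[(1+s)^2+sy]}\leqslant\frac1{(1+s)^2}.
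\end{equation}

\begin{lemma}
\label{lma:refill}
Consider a regular policy and a vector $\bb\neq\mathbf 0$. With $l$ ranging over the queues that have $b_l\geqslant1$, put $\omega_l=\omega(l,b_l)$ and $W=\sum_lc_l(b_l)/(1+\omega_l)$. If $s>0$ and $0\leqslant\omega\leqslant\min\{s,\min_l\omega_l\}$, then
\[
W\geqslant\max\Big\{\sum_lv_l(b_l),\ \frac{\omega}{1+\omega}\sum_lb_l\Big\}
\quad\text{and}\quad
F_{\bb}(s)\geqslant1+(1+\omega)W\,G_s\big((1+\omega)W-\omega\big).
\]
\end{lemma}
\begin{proof}
Put $w_l=c_l(b_l)/(1+\omega_l)$, $p_l=\omega_l/(1+\omega_l)$, $p=\omega/(1+\omega)$ and $C=\sum_lc_l(b_l)$. By (R2) and Lemma \ref{lma:single}(a), $w_l\geqslant v_l(b_l)$ and $w_l\geqslant b_lp_l\geqslant b_lp$. This proves the first assertion.

Start the $\bb$-system in state $\bb-\be_l$. Arrivals take the first free slot, so the last free slot cannot move to an earlier position before time $T_l$. Hence, whenever exactly one slot $(i,b_i)$ is free before $T_l$, we have $(i,b_i)\succeq(l,b_l)$. The total completion rate is then
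\[
C-[c_i(b_i)-c_i(b_i-1)]\geqslant C-\omega_i\geqslant y\triangleq C-\omega_l .
\]
The number of free slots therefore dominates a birth--death chain on $\{0,1,2\}$, started at $1$, with birth rate $y$ in state $1$ and unit death rates. Let $t$ be the mean of the minimum of $\xi_s$ and the time this chain takes to hit $0$. Conditioning on the first transition gives $(1+s+y)t=1+y(1+t)/(1+s)$, so $t=G_s(y)$. Thus $\Ex[\min(T_l,\xi_s)]\geqslant G_s(C-\omega_l)$.

Next,
\[
C-\omega_l=(1+\omega_l)(w_l-p_l)+\sum_{i\neq l}(1+\omega_i)w_i\geqslant(1+\omega)(W-p_l)\geqslant0 .
\]
By (\ref{eq:Gprime}) and $\omega\leqslant s$, the function $q\mapsto G_s((1+\omega)(W-q))/(1-q)$ is nondecreasing on $[p,p_l]$. Consequently,
\[
c_l(b_l)\,\Ex[\min(T_l,\xi_s)]\geqslant w_l\,\frac{G_s\big((1+\omega)(W-p_l)\big)}{1-p_l}\geqslant w_l\,\frac{G_s\big((1+\omega)(W-p)\big)}{1-p}.
\]
Summing over $l$ completes the proof.
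\end{proof}

\subsection{The Gain from Each Slot}
We now show that every waiting slot, and every server slot from the fourth position on, satisfies
\begin{equation}
\label{eq:step}
\ln\frac{P_j}{P_{j+1}}\geqslant\int_{\sigma_j}^{\sigma_{j+1}}h(t)\,dt .
\end{equation}
The notation is that of (\ref{eq:notation}) and (\ref{eq:facts}).

\begin{lemma}
\label{lma:wait}
Under a regular policy, if $\sigma_j<1$ and slot $j+1$ is a waiting slot, then \textup{(\ref{eq:step})} holds.
\end{lemma}
\begin{proof}
Lemma \ref{lma:single}(c) gives $c_k(x)\leqslant u/\beta$ and $\delta\leqslant u^2$. Apply Lemma \ref{lma:refill} to $\bb'$, with $s=u/\beta$ and $\omega=0$. Since $W\geqslant\tau$,
\[
F_{\bb'}\big(c_k(x)\big)\geqslant1+\tau G_{u/\beta}(\tau)=1+\beta\tau\Big(1+\frac{\beta^2\tau}{1+u\beta\tau}\Big)\geqslant1+\beta A,\qquad A\triangleq\tau\Big(1+\frac67\beta^2\tau\Big).
\]
The last step uses $u\beta\tau\leqslant u\beta^2\leqslant4/27<1/6$. If $\bb'=\mathbf0$, then $\tau=0$ and the bound is trivial. Proposition \ref{pro:add}(a) yields
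\[
P_j/P_{j+1}\geqslant1+\hat\gamma(1+\beta A)=(1+\hat\gamma)(1+\delta A).
\]

By the Cauchy--Schwarz inequality, $\frac27(t+\tau)^2\leqslant t^2+\frac25\tau^2$. Hence, for $u\leqslant t\leqslant u+\delta$,
\[
\frac1{1-t}-h(t+\tau)\geqslant\frac{t^3}{1-t}-\tau-\frac25\tau^2\geqslant\Big(\frac u\beta\Big)^3\tau^2-\tau-\frac25\tau^2 .
\]
Also, $\ln(1+\delta A)\geqslant\delta A-\delta(uA)^2/2$. Since $u\beta^3\leqslant27/256$, we have $uA\leqslant\tau(u+\frac67u\beta^3)\leqslant\tau(u+\frac1{10})$. So the left side of (\ref{eq:step}) minus its right side is at least $\delta\tau^2[f(u)-2/5]$, where
\[
f(u)=\Big(\frac{u}{1-u}\Big)^3+\frac67(1-u)^2-\frac12\Big(u+\frac1{10}\Big)^2 .
\]
For $u\leqslant1/4$ we have $f(u)\geqslant\frac{27}{56}-\frac{49}{800}>\frac25$. The function $f$ is convex on $[0,1)$, with
\[
f(\tfrac13)=\tfrac18+\tfrac8{21}-\tfrac{169}{1800}>0.412,\qquad f'(\tfrac13)=\tfrac{27}{16}-\tfrac87-\tfrac{13}{30}\in(0,0.12).
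\]
Its tangent at $1/3$ thus shows that $f(u)>0.402$ for $u\geqslant1/4$.
\end{proof}

\begin{lemma}
\label{lma:server}
Under a regular policy, suppose that $j\geqslant1$, $\sigma_j<1$, and slot $j+1$ is a server slot. Then:
\begin{itemize}
\item[\textup{(a)}] $P_j/P_{j+1}\geqslant(1+\delta\sigma_j)/(1-\delta)$;
\item[\textup{(b)}] if $j\geqslant3$, then \textup{(\ref{eq:step})} holds.
\end{itemize}
\end{lemma}
\begin{proof}
Put $s=\delta/(1-\delta)$. Lemma \ref{lma:single}(b) gives $s\leqslant\mu_k$, and by (R2) all earlier slots have weight at least $\mu_k$. So Lemma \ref{lma:refill} applies to $\bb$ with $\omega=s$, and $W\geqslant\max(\sigma_j,j\delta)$. By (R1), Proposition \ref{pro:add}(b) and the monotonicity of (\ref{eq:sF}),
\begin{equation}
\label{eq:z}
\frac{P_j}{P_{j+1}}\geqslant1+sF_{\bb}(s)\geqslant\frac{1+z(W)}{1-\delta},\qquad z(a)\triangleq\delta a\,\frac{1+a-\delta}{1+\delta(a-\delta)} .
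\end{equation}
For $a\geqslant\delta$, the function $z(a)$ is increasing and is at least $\delta a$. This proves (a).

For (b), suppose first that $\delta\geqslant1/4$. Then $z(W)\geqslant z(3\delta)=3\delta^2(1+2\delta)/(1+2\delta^2)\geqslant\delta$, and so
\[
\ln\frac{P_j}{P_{j+1}}\geqslant\ln\frac{1+\delta}{1-\delta}\geqslant2\delta\geqslant\int_{1-\delta}^1\Big(1+\frac{8t}{7}\Big)dt\geqslant\int_{\sigma_j}^{\sigma_{j+1}}h(t)\,dt .
\]

Now let $\delta<1/4$. Put $a=\max(\sigma_j,3\delta)$, $w=a+\delta$ and $y=a-\delta$. Then $a\leqslant W$, $w\leqslant1$, and $r\triangleq\delta/w\leqslant1/4$. As $h$ is increasing, it suffices to prove $\ln(P_j/P_{j+1})\geqslant\int_a^wh$. From (\ref{eq:z}) and $\ln(1+z)\geqslant z/(1+z/2)$,
\[
\ln\frac{P_j}{P_{j+1}}\geqslant\delta+\frac{\delta^2}2+\frac{\delta^3}3+\delta a\,\frac{1+y}{1+\delta y+\delta a(1+y)/2}.
\]
Here $y\geqslant w/2$ and $(1+y)/2\leqslant1-r$. Therefore
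\[
\delta y+\delta a(1+y)/2\leqslant w^2\big[r(1-2r)+r(1-r)^2\big]\leqslant\tfrac{17}{64}w^2 ,
\]
and it follows that
\[
\ln\frac{P_j}{P_{j+1}}-\int_a^w(1+t)\,dt\geqslant\frac{\delta^3}3+\delta a\,\kappa(w),\qquad\kappa(w)\triangleq\frac{32w-17w^2}{64+17w^2}.
\]
It remains to compare the right side with $\frac17\int_a^w\min(2t^2,t)\,dt$.

If $w\leqslant1/2$, this integral term equals $\frac27(\delta aw+\delta^3/3)$. That suffices, since $\kappa(w)/w\geqslant23.5/68.25>2/7$.

If $w\geqslant1/2$, the term is at most $\delta(a+\delta/2)/7\leqslant\delta a/6$. The inequality $\kappa(w)\geqslant1/6$ is equivalent to $192w-119w^2-64\geqslant0$. This concave quadratic is positive at $w=1/2$ and at $w=1$, which completes the proof.
\end{proof}

The first three slots are treated together, as this is where equality can occur. We use the theorem of \citet{dlr80}: with exponential servers and no waiting room, sending each job to a fastest idle server stochastically minimizes the number of jobs present, among all rules that use an idle server whenever there is one. In particular, it minimizes the loss probability under Poisson arrivals.

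\begin{lemma}
\label{lma:three}
Under a regular policy, if $1\leqslant j\leqslant3$ and the first $j$ slots are server slots, then $1-P_j\geqslant\psi(\sigma_j)$.
\end{lemma}
\begin{proof}
These slots form a loss system with $j$ servers, of rates $\nu_1,\ldots,\nu_j$, say. By (R2), each job goes to a fastest idle server. If it went instead to a uniformly random idle server, detailed balance would give the set $I$ of idle servers a probability proportional to $|I|!\prod_{i\in I}\nu_i$ (cf.\ \citealp{gum60}). Hence
\[
1/P_j\geqslant\sum_{I\subseteq\{1,\ldots,j\}}|I|!\prod_{i\in I}\nu_i .
\]
Write $\sigma=\sigma_j$. By Lemma \ref{lma:single}(b), there are $p_i\in[0,\nu_i/(1+\nu_i)]$ with sum $\sigma$. Set $p_i=0$ for $j<i\leqslant3$, and put $S_2=p_1p_2+p_1p_3+p_2p_3$ and $S_3=p_1p_2p_3$. Lowering each $\nu_i$ to $p_i/(1-p_i)$ gives
\[
\frac1{P_j}\geqslant\frac{1+S_2+2S_3}{1-\sigma+S_2-S_3}.
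\]
Schur's inequality states that $4\sigma S_2\leqslant\sigma^3+9S_3$. Therefore
\[
1-P_j\geqslant\frac{\sigma+3S_3}{1+S_2+2S_3}\geqslant\frac{\sigma+3S_3}{1+\sigma^2/4+\big(2+\frac9{4\sigma}\big)S_3}.
\]
The last expression is monotone in $S_3\in[0,\sigma^3/27]$. Its values at the two endpoints are $\psi_2(\sigma)$ and $\psi_3(\sigma)$.
\end{proof}

\subsection{The Exact Worst Case}
We can now prove the main result.

\begin{theorem}
\label{the:main}
\begin{itemize}
\item[\textup{(a)}] In every instance, every regular policy $\pi$ satisfies $V^\pi\geqslant\lambda\,\psi(\VR/\lambda)$. This applies to the RB and NQ policies with ties broken by queue number.
\item[\textup{(b)}] For every $\sigma\in(0,1]$, some instance has $\VR=\lambda\sigma$ and $V^*=\lambda\,\psi(\sigma)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) was shown in Section \ref{s:extremal}. For (a), we prove by induction that $1-P_j\geqslant\psi(\sigma_j)$, that is, $-\ln P_j\geqslant\Psi(\sigma_j)$. The case $j=0$ is trivial. Assume the inequality for $j$. If $\sigma_j=1$, it persists because $P_{j+1}\leqslant P_j$. So let $\sigma_j<1$.

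If slot $j+1$ is a waiting slot, or if $j\geqslant3$, then (\ref{eq:step}) holds by Lemma \ref{lma:wait} or Lemma \ref{lma:server}(b). By Lemma \ref{lma:slope}, its right side is at least $\Psi(\sigma_{j+1})-\Psi(\sigma_j)$, which completes the step.

Otherwise, slot $j+1$ is a server slot and $j\leqslant2$. If all earlier slots are server slots, Lemma \ref{lma:three} applies. The first slot is always a server slot, so in the remaining case $j=2$ and the second slot is a waiting slot. The first two slots then belong to one queue, and $P_2=1-\sigma_2$. Lemma \ref{lma:server}(a) gives
\[
1-P_3\geqslant1-\frac{(1-\sigma_2)(1-\delta)}{1+\delta\sigma_2}=\frac{\sigma_3}{1+\delta\sigma_2}\geqslant\frac{\sigma_3}{1+\sigma_3^2/4}=\psi_2(\sigma_3)\geqslant\psi(\sigma_3).\qedhere
\]
\end{proof}

Part (b) of the next result controls the loss rate under overload, uniformly in the number and sizes of the queues.

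\begin{corollary}
\label{cor:const}
Let ties in the RB policy be broken by queue number.
\begin{itemize}
\item[\textup{(a)}] Over all instances, $\min V^{\RB}/\VR=\min V^*/\VR=15/19$.
\item[\textup{(b)}] If the nominal load $\rho\triangleq\lambda/\sum_km_k\mu_k$ exceeds $1$, then
\[
\frac{V^*}{V^{\RB}}\leqslant1+\frac4{15\rho^2}\qquad\text{and}\qquad\frac{J^{\RB}}{J^*}\leqslant1+\frac4{15\rho^2(\rho-1)}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
We have $\sigma/\psi_2(\sigma)=1+\sigma^2/4$ and
\[
\frac{\sigma}{\psi_3(\sigma)}=1+\sigma^2\,\frac{6+2\sigma}{27+3\sigma^2}\leqslant1+\frac4{15}\sigma^2,
\]
the inequality being equivalent to $(1-\sigma)(3-2\sigma)\geqslant0$. Thus $\VR/V^{\RB}\leqslant1+\frac4{15}\sigma^2$, where $\sigma=\VR\leqslant1$. Three identical servers of rate $1/2$, without waiting room, have $\VR=1$ and $V^*=15/19$. This proves (a).

For (b), we have $\sigma\leqslant1/\rho$, which gives the first bound. It also gives $J^{\RB}-J^*\leqslant\VR-V^{\RB}\leqslant4/(15\rho^3)$ and $J^*\geqslant1-1/\rho$, and the second bound follows.
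\end{proof}

\section{The PI and SQ Policies}
\label{s:pi}
When all queues have the same $m_k$ and the same $n_k$, their PI indices coincide and the PI policy is SQ routing \citep[Sec.\ 4]{nm12}. Both rules then ignore the service rates. The following example shows that this can cost more than the RB policy ever loses against the optimum.

Take $\lambda=1$ and $N+1$ queues, all with $m_k=n_k=1$. Queues $1,\ldots,N$ are slow, with rate $1/(2N)$. Queue $N+1$ is fast, with rate $1$.

\begin{proposition}
\label{pro:example}
In this instance, with ties broken by queue number,
\[
V^{\textup{PI}}=V^{\textup{SQ}}\leqslant\frac{\sqrt{17}-1}4<0.7808,\qquad V^{\RB}\geqslant1-N^{-1/2}.
\]
Consequently, for $\pi\in\{\textup{PI},\textup{SQ}\}$, with infima over all numbered instances,
\[
\frac34<\inf\frac{V^\pi}{V^*}\leqslant\frac{\sqrt{17}-1}4<\frac{15}{19}\leqslant\inf\frac{V^{\RB}}{V^*}.
\]
\end{proposition}
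\begin{proof}
The PI and SQ rules try the slow servers first. These have total rate $1/2$, so $P_N\geqslant1/2$. The number of idle slow servers increases at rate at most $1/2$ and, when positive, decreases at rate $1$. Each refill time $T_l$ is therefore stochastically smaller than the busy period of an M/M/1 queue with these rates. The Laplace transform of that busy period at $1$ is $\varphi=(5-\sqrt{17})/2$, the smaller root of $\varphi^2-5\varphi+2=0$. Proposition \ref{pro:add}(b) gives
\[
P_N/P_{N+1}=1+F_{\bb}(1)\leqslant2+(1-\varphi)/2=1/\varphi .
\]
Hence $P_{N+1}\geqslant\varphi/2$, which is the first bound.

The RB policy tries the fast server first. Let $Y$ indicate that this server is busy, let $Z$ be the number of idle slow servers, and put $U=Z-Y/2$. The generator $Q$ of the system satisfies
\[
QZ=\frac{N-Z}{2N}-Y1_{\{Z>0\}},\qquad QY=1-2Y,\qquad QU=Y1_{\{Z=0\}}-\frac Z{2N}.
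\]
In steady state, the loss probability is therefore $\Ex[Z]/(2N)$. The squared jumps of $U$ accrue at rate at most $\frac12+1+\frac14<2$. Since $UY1_{\{Z=0\}}\leqslant0$ and $UZ\geqslant Z^2/2$,
\[
Q(U^2)\leqslant2U\,QU+2\leqslant2-\frac{Z^2}{2N}.
\]
Thus $\Ex[Z^2]\leqslant4N$, and the loss probability is at most $N^{-1/2}$.

The last display of the proposition follows by letting $N\to\infty$ and using Theorem \ref{the:all} and Corollary \ref{cor:const}(a).
\end{proof}

For the PI and SQ rules, the example relies on ties being resolved in favor of the slow servers. The index $\theta_k\equiv\mu_k$ produces the same throughput under any numbering. Hence the best constant in Theorem \ref{the:all} lies between $0.7506$ and $0.7808$, whether the benchmark is $\VR$ or $V^*$.

\section{Conclusions}
\label{s:concl}
This paper has determined the least throughput that the second-order RB policy, with a fixed tie-breaking order, can have for a given value of the RB bound. The minimum is attained by two or three identical servers without waiting room, where all routing policies perform equally. No other policy therefore admits a better guarantee in terms of that bound. The way in which the ties of the constant Whittle index are broken does matter: every monotone index policy secures three quarters of the bound, but some fall short of $15/19$ of the optimum.

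The exact worst case of $V^{\RB}/V^*$ remains open. The experiments in \citet{nm12} suggest that it is much closer to $1$. By Theorem \ref{the:main}(b), any constant above $15/19$ will have to be proved against a stronger bound than $\VR$.

\end{document}
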